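\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\hK}{\widehat K}
\newcommand{\kp}{k_\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Inverse Fisher Information of a Homogeneous Markov Random Field Has Short Range at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To first order, maximum likelihood estimates a Markov random field by applying the inverse Fisher matrix to the sufficient statistics. We prove that this matrix has short range for homogeneous, isotropic nearest-neighbor fields on $\Z^d$, $d\ge2$, at every temperature, including critical points and phase coexistence. Its entries are $O(|x|^{-d})$, and the statistics within distance $r$ of a clique account for all but $O(r^{-d})$ of the variance of its estimated parameter. Both exponents are optimal. For Ising and Potts ferromagnets the rows are absolutely summable, uniformly through the phase transition, which confirms a hypothesis of Cocco and Monasson for these models. In particular, the Ornstein--Zernike direct correlation function of the critical Ising model is absolutely summable in every dimension, including three.
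\end{abstract}

\section{Introduction}

Markov random fields (MRFs) on lattices are basic models in image analysis, spatial statistics and statistical physics. Fitting them by maximum likelihood (ML) is a global problem, since the estimate of each parameter depends on the statistics of every clique. Near a phase transition these statistics are correlated across the whole lattice.

Local methods nevertheless work well. The LAP algorithm of \citet{MDF14a} estimates each parameter from a small neighborhood of its clique, and in their experiments it tracks ML closely. To explain this they prove that ML commutes with marginalization, under a factorization assumption on the empirical distribution which, as they note, finite data will rarely satisfy. Later work shows that larger neighborhoods reduce the variance \citep{MW13,MDF14b} and compares local objectives with ML under functional inequalities \citep{KHR23}. These results leave open how much the ML estimate itself depends on distant statistics.

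That dependence is measured by the inverse of the Fisher matrix. \citet{CM11,CM12} argued, from solvable cases and scaling heuristics, that the inverse keeps a short range, with summable rows, even when correlations have long range. This hypothesis underlies their cluster algorithm for the inverse Ising problem. Its scalar form is much older. The inverse of the two-point function is essentially the direct correlation function of \citet{OZ14}, who assumed that it stays short-ranged at the critical point. Scaling theory refines their assumption to the power law $|x|^{-(d+2-\eta)}$ \citep{Green60,Fisher64}.

The rigorous results we know of need either summable correlations or a small parameter. Wiener's lemma gives a summable inverse when correlations are summable, but no bound that survives at a critical point. Expansions apply at high temperature or low density \citep{PL78,KT18}, and the theory of \citet{CIV03} applies strictly above the critical temperature. The lace expansion reaches the critical point in sufficiently high dimension \citep{Sakai07}.

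In this paper we bound the inverse Fisher matrix with no assumption on the decay of correlations. The fitted parameters are untied, and the field that generates the data is homogeneous. We show by example that homogeneity cannot be dropped.

The proof starts from reflection positivity \citep{FILS78} and the spectral representation it provides \citep{GJ87}. The closest earlier argument is that of \citet{ADC21}, who combine axis and diagonal reflections to obtain monotonicity and regularity estimates for the Ising two-point function. We use the same reflections to factor the whole matrix of site and edge covariances. The factorization shows that the inverse of its Fourier transform is analytic away from finitely many frequencies, with bounds that are the same at every scale.

\section{Model Specification and Learning Objectives}

Let $d\ge2$. We write $|\cdot|$ for the maximum norm of a site or a frequency, $e_1,\dots,e_d$ for the unit vectors, and $B_r=\{x\in\Z^d:|x|\le r\}$. Each site carries a variable $\sigma_x$ in a finite alphabet. Given a positive site potential $\psi_1$ and a positive symmetric edge potential $\psi_2$, the MRF on a rectangular box $B$ is
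\[
p_B(\sigma)\propto\prod_{x}\psi_1(\sigma_x)\prod_{x\sim y}\psi_2(\sigma_x,\sigma_y).
\]
The boundary is either free or frozen to one fixed symbol.

\begin{definition}
A distribution $\mu$ is a \emph{homogeneous field} if $p_B\to\mu$ weakly along every sequence of boxes increasing to $\Z^d$. It is \emph{ferromagnetic} if the matrix $\psi_2$ is positive semidefinite.
\end{definition}

A homogeneous field is invariant under all lattice symmetries. The limit exists whenever the Gibbs measure is unique. It also exists at every temperature for the Ising ferromagnet and the zero-field Potts ferromagnet \citep{FV17,Grimmett06}.

Fix real features $\phi^1,\dots,\phi^m$, each a function of the site $0$ or of an edge $\{0,e_i\}$. We assume that the site features are linearly independent modulo constants, and that the features of each edge are linearly independent modulo sums of one-site functions. This is the usual identifiability condition. For $q=(x,a)$ let $\phi_q=\phi^a_x$ be the translate of $\phi^a$ by $x$. The features are \emph{symmetric} if every edge feature is unchanged when its two arguments are exchanged. The Ising features $\sigma_x$, $\sigma_x\sigma_y$ are symmetric, as are the usual Potts features.

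Throughout, $C$ and $c$ are positive constants that depend only on $d$, the features, and a bound on $|\log\psi_1|$ and $|\log\psi_2|$. They are therefore uniform across phase transitions.

\subsection{Maximum Likelihood}

The Fisher matrix is $I_{jq}=\Cov_\mu(\phi_j,\phi_q)$. For a finite set $\Lambda$ of features let $I_\Lambda$ be its principal block. Untying the parameters in $\Lambda$ gives the log-linear model
\[
\mu_\theta\propto\exp\Big(\sum_{j\in\Lambda}\theta_j\phi_j\Big)\mu .
\]
If $\bar\phi$ is the average of the features over $N$ independent samples from $\mu$, the ML estimate satisfies
\begin{equation}\label{eq:ml}
\hat\theta^\Lambda=I_\Lambda^{-1}(\bar\phi_\Lambda-\E\phi_\Lambda)+o_P(N^{-1/2}).
\end{equation}
Let $\one_q$ be the coordinate vector of $q$. The vector $I_\Lambda^{-1}\one_q$, extended by zero outside $\Lambda$, lists the influence of each statistic on $\hat\theta^\Lambda_q$. Section~\ref{sec:lap} treats finite grids in which every parameter is unknown.

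\section{Description of the Results}

The $r$-neighborhood of $q=(x,a)$ is the set of features $A_q^r=\{(y,b):|y-x|\le r\}$.

\begin{theorem}\label{thm:main}
For every homogeneous field there are $m\times m$ matrices $K(x)$, $x\in\Z^d$, such that the matrix $K_{(x,a),(y,b)}=K(x-y)_{ab}$ has the following properties.
\begin{enumerate}
\item[(a)] For every $q$, every integer $r\ge1$ and every finite $\Lambda\supseteq A_q^r$,
\[
0\le K_{qq}-(I_\Lambda^{-1})_{qq}\le Cr^{-d},\qquad
\|I_\Lambda^{-1}\one_q-K\one_q\|_2^2\le Cr^{-d}.
\]
\item[(b)] $\|K(x)\|\le C(1+|x|)^{-d}$.
\item[(c)] If the field is ferromagnetic and the features are symmetric, then
\[
\sum_{x\in\Z^d}\|K(x)\|\le C .
\]
\end{enumerate}
\end{theorem}

Part (a) identifies $K$ as the inverse Fisher matrix of the infinite lattice. Parts (a) and (b) allow any alphabet and interactions of any sign. Part (c) is the hypothesis of Cocco and Monasson.

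\begin{corollary}\label{cor:ml}
Let $\Lambda\supseteq A=A_q^r$. Then $\sqrt N(\hat\theta^\Lambda_q-\hat\theta^A_q)$ converges to a centered Gaussian of variance at most $Cr^{-d}$. Under the assumptions of Theorem~\ref{thm:main}(c),
\[
\sum_{j}|(I_\Lambda^{-1})_{qj}|\le C\big(1+\sqrt{|\Lambda|/r^d}\big).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:ml}, the limiting variance is $(I_\Lambda^{-1})_{qq}-(I_A^{-1})_{qq}$, which (a) bounds. The second claim follows from (a), (c) and the Cauchy--Schwarz inequality.
\end{proof}

Thus, however large $\Lambda$ is, the ML estimate of $\theta_q$ is close to a function of the local sufficient statistics. The second claim concerns stability. If $\Lambda$ is a cube and $q$ lies in its middle half, perturbing every statistic by at most $\epsilon$ moves the estimate by at most $C\epsilon$ to first order, whatever the size of the cube.

\section{Examples}\label{sec:ex}

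Consider the plus state of the Ising ferromagnet, with the spin $\sigma_x=\pm1$ as the only feature. Put $G(x)=\Cov(\sigma_0,\sigma_x)$ and $\chi_r=\sum_{|x|\le r}G(x)$. For $x\ne0$, the number $-K(x)$ is the direct correlation function, up to normalization.

\begin{theorem}\label{thm:oz}
In this setting the following hold for $x\neq0$.
\begin{enumerate}
\item[(a)] If $d\ge3$, then $|K(x)|\le C|x|^{-d}/\chi_{|x|}$ at every temperature and field.
\item[(b)] At the critical point, $|K(x)|\le C|x|^{-d-1}$ if $d\ge3$, and $|K(x)|\le C|x|^{-15/4}$ if $d=2$.
\item[(c)] At the critical point, if $K(x)=O(|x|^{-d-\alpha})$ with $0<\alpha<2$, then $\inf_{r\ge1}\chi_r/r^\alpha>0$.
\end{enumerate}
\end{theorem}

So the exponent $15/4$ is exact. In any dimension where $\chi_r\asymp r^{2-\eta}$ with $\eta>0$, as is expected for $d=3$, the best exponent is the value $d+2-\eta$ predicted by scaling theory.

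The next three examples mark the limits of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Consider zero-field Ising models with all site and edge features.
\begin{enumerate}
\item[(a)] In the free state at sufficiently low temperature, for a site feature $q$, the gap $K_{qq}-(I_{A_q^r}^{-1})_{qq}$ is of order $r^{-d}$.
\item[(b)] At the critical point in $d=2$, there is no $\epsilon>0$ with $\|K(x)\|=O(|x|^{-2-\epsilon})$.
\item[(c)] There are inhomogeneous models on planar grids, with uniformly bounded nonnegative couplings, whose inverse Fisher matrices have entries of modulus at least $1/2$ at arbitrarily large distances.
\end{enumerate}
\end{proposition}

Both results are proved in Section~\ref{sec:exproofs}.

\section{Theory}

In this section we factor the Fourier transform of the Fisher matrix, deduce that its inverse is analytic, and prove the results above. We then relate $K$ to LAP.

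Write $\langle F,F'\rangle=\E\,\overline FF'$. For finitely supported $h:\Z^d\to\mathbb C^m$ put $\phi(h)=\sum_jh_j(\phi_j-\E\phi_j)$ and $\hat h(k)=\sum_xh(x)e^{ik\cdot x}$. We begin with a standard conditioning argument; see for example \citet{Montanari15}.

\begin{lemma}\label{lem:kappa}
There is a constant $\kappa>0$ such that, for every finite set $\Omega$ of sites,
\[
\E\Var(\phi(h)\mid\sigma_{\Omega^c})\ge\kappa\sum_{j\text{ meets }\Omega}|h_j|^2 .
\]
In particular $I_\Lambda\succeq\kappa$. The same holds under $p_B$ for the features supported in $B$.
\end{lemma}
\begin{proof}
Condition on everything except the even sites of $\Omega$. These sites become independent, and each feature involves at most one of them. Do the same for the odd sites. This bounds the left side below by $\frac12\sum_{x\in\Omega}\E\Var(\phi(h)\mid\sigma_{\{x\}^c})$.

Each term is a quadratic form in the coefficients of the features that meet $x$. It vanishes only if $\phi(h)$ does not depend on $\sigma_x$. In that case mixed differences in $\sigma_x$ and each neighbor show that the edge coefficients vanish, and then so do the site coefficients. The bound is uniform because every configuration of $x$ and its neighbors has probability at least $c$.
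\end{proof}

By Herglotz's theorem there is a positive semidefinite matrix measure $S$ on the torus with
\[
\Cov(\phi^a_0,\phi^b_x)=\int e^{ik\cdot x}S_{ab}(dk),\qquad
\Var\phi(h)=\int\hat h^*S(dk)\hat h .
\]
Lemma~\ref{lem:kappa} gives $S(dk)\succeq\kappa\,dk$, where $dk$ is normalized Lebesgue measure. We lift measures periodically to $\mathbb R^d$ when convenient. Let $\varpi=2\pi$ if $\mu$ is ferromagnetic and $\varpi=\pi$ otherwise, and put
\[
\cZ=\varpi\Z^d,\qquad\delta(k)=\dist(k,\cZ).
\]

\subsection{The Mirror Argument}

A \emph{mirror direction} is a vector $v=e_i$ or $v=e_i+e_j$ with $i\ne j$. Put $b=v\cdot v\in\{1,2\}$ and write $k=\kp+\omega v/b$, where $\kp\perp v$ and $\omega=k\cdot v$.

\begin{lemma}\label{lem:mirror}
For each mirror direction there is a measure $\lambda$ on $v^\perp$ such that, on the set $\omega\notin\varpi\Z$,
\begin{equation}\label{eq:factor}
S(dk)=H(\omega)^*H(\omega)\,\lambda(d\kp)\,d\omega,\qquad
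H(\omega)=(1-e^{-i\omega}P)^{-1}W(\omega).
\end{equation}
Here $P$ is a self-adjoint contraction of a Hilbert space, and $P\succeq0$ if $\mu$ is ferromagnetic. The operator $W(\omega)=\sum_{|l|\le2}e^{il\omega/2}W_l$ maps $\mathbb C^m$ into that space. The space, $P$ and the $W_l$ depend on $\kp$ but not on $\omega$.
\end{lemma}

\begin{proof}
\emph{The transfer operator.} Let $R$ be the reflection in the plane $x\cdot v=0$ and $U$ the translation by $v$, both acting on random variables. Then $RU=U^{-1}R$. No edge jumps over the plane. Hence, in a symmetric box, a local function $F$ of the half-space $x\cdot v\ge0$ satisfies
\[
\langle RF,F\rangle=\E\big|\E[F\mid\sigma_x:x\cdot v=0]\big|^2\ge0 .
\]
The inequality passes to $\mu$. Let $\cH$ be the Hilbert space defined by the form $(F,F')=\langle RF,F'\rangle$, let $[F]$ be the class of $F$, and set $P[F]=[UF]$. This operator is symmetric. The sequence $\|[U^nF]\|$ is bounded, and it is log-convex by Cauchy--Schwarz, so it is nonincreasing. Thus $P$ is a well-defined self-adjoint contraction.

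The inequality $P\succeq0$ follows from the corresponding positivity for the plane $x\cdot v=b/2$. For diagonal $v$ that plane is a lattice translate of the first one. For $v=e_i$ the two halves of a symmetric box are coupled by a tensor power of $\psi_2$, which is positive semidefinite in the ferromagnetic case. With $z=e^{-i\omega}$ we obtain, in all cases,
\begin{equation}\label{eq:res}
\|(1-zP)^{-1}\|\le C/\dist(\omega,\varpi\Z).
\end{equation}

\emph{Slab variables.} Let $F$ be a local function of the slab $0\le x\cdot v\le b$. The unitary involution $UR$ reflects this slab onto itself. Put $F_\pm=(F\pm URF)/2$ and $f_\pm=[F_\pm]$. For $n\ge1$,
\[
\langle F,U^nF\rangle=([URF],P^{n-1}[F])=(f_+-f_-,P^{n-1}(f_++f_-)).
\]
So the Poisson integral, at radius $\varrho<1$, of the spectral measure of $F$ under $U$ is
\begin{equation}\label{eq:poisson}
\|F\|^2+2\operatorname{Re}\big[\varrho z\,(f_+-f_-,(1-\varrho zP)^{-1}(f_++f_-))\big]\ge0 .
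\end{equation}
Off $\varpi\Z$ this converges locally uniformly as $\varrho\uparrow1$. The spectral measure therefore has a density there, given by \eqref{eq:poisson} with $\varrho=1$.

Apply \eqref{eq:poisson} to $F_+$ at $z=-1$ and to $F_-$ at $z=1$. Monotone convergence shows that the vectors $g_\pm=(1\pm P)^{-1/2}f_\pm$ exist and satisfy $2\|g_\pm\|^2\le\|F_\pm\|^2$. Hence
\[
Q(F)=\|F\|^2-2\|g_+\|^2-2\|g_-\|^2
\]
is a nonnegative quadratic form. We claim that the density equals
\begin{equation}\label{eq:square}
Q(F)+4\Big\|(1-zP)^{-1}\Big[\cos\tfrac\omega2\,(1-P)^{1/2}g_+-i\sin\tfrac\omega2\,(1+P)^{1/2}g_-\Big]\Big\|^2 .
\end{equation}
By the spectral theorem it suffices to check this when $P$ and $g_\pm$ are scalars. After subtracting $Q(F)$ and multiplying by $|1-zP|^2$, both expressions become
\begin{multline*}
2(1+\cos\omega)(1-P)|g_+|^2+2(1-\cos\omega)(1+P)|g_-|^2\\
+4\sin\omega\,(1-P^2)^{1/2}\operatorname{Im}(\overline{g_+}g_-).
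\end{multline*}
Add to $\cH$, as an orthogonal summand on which $P=0$, the Hilbert space defined by $Q$. Then \eqref{eq:square} reads $\|(1-zP)^{-1}w(\omega)F\|^2$, where $w(\omega)$ is linear in $F$ and is a combination of $1$ and $e^{\pm i\omega/2}$.

\emph{Transverse frequencies.} The translations in $\Gamma=\Z^d\cap v^\perp$ act unitarily on the enlarged space and commute with $P$ and $w(\omega)$. Decompose the space as a direct integral over the characters $\kp$ of $\Gamma$, with respect to a measure $\lambda$. Apply the density formula to linear combinations of $\Gamma$-translates, and polarize. This shows that, off $\omega\in\varpi\Z$, the joint spectral measure of slab variables under $\Gamma\oplus\Z v$ is the Gram matrix of the fibers of $(1-zP)^{-1}w(\omega)F$, times $\lambda(d\kp)\,d\omega$.

The cosets of $\Gamma\oplus\Z v$ in $\Z^d$ are represented by $X=\{0\}$ if $v=e_i$, and by $X=\{0,e_i\}$ if $v=e_i+e_j$. Every $\phi^a_x$ with $x\in X$ is a slab variable. Splitting the Fourier series of $S$ over cosets gives \eqref{eq:factor}, where column $a$ of $W(\omega)$ is a constant multiple of
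\[
\sum_{x\in X}e^{-ik\cdot x}\big(\text{fiber of }w(\omega)(\phi^a_x-\E\phi^a_x)\big).
\]
In the diagonal case $k\cdot e_i=\kp\cdot e_i+\omega/2$, so $W$ has the stated form.
\end{proof}

\subsection{Analyticity of the Inverse}

\begin{proposition}\label{prop:an}
Off $\cZ$ the measure $S$ has a continuous density $S(k)$. For every real $k\notin\cZ$, the inverse $\hK=S^{-1}$ extends holomorphically to the complex points $|k'-k|<c\delta(k)$, and there
\begin{equation}\label{eq:hol}
\|S(k)^{1/2}\hK(k')S(k)^{1/2}\|\le C .
\end{equation}
In particular $\|\hK(k')\|\le C$. Moreover there is a constant $M_0$ such that, for real $k,k'\notin\cZ$ and every multi-index $\gamma$,
\begin{gather}
\|S(k)^{1/2}\,\partial^\gamma\hK(k)\,S(k)^{1/2}\|\le C_\gamma\,\delta(k)^{-\|\gamma\|_1},\label{eq:der}\\
S(k)\preceq C\Big(1+\frac{|k-k'|}{\min(\delta(k),\delta(k'))}\Big)^{M_0}S(k').\label{eq:doub}
\end{gather}
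\end{proposition}

\begin{proof}
\emph{A basis of mirrors.} Fix $k^0\notin\cZ$ and put $\delta=\delta(k^0)$. Choose $i$ with $\dist(k^0_i,\varpi\Z)=\delta$. For each $j$ let $v_j=e_j$ if $\dist(k^0_j,\varpi\Z)\ge\delta/2$, and let $v_j=e_i+e_j$ otherwise. These vectors form a basis of $\Z^d$, and $\dist(k^0\cdot v_j,\varpi\Z)\ge\delta/2$ for every $j$. So \eqref{eq:factor} holds in all $d$ directions within distance $c\delta$ of $k^0$.

\emph{The numerator is bounded.} On an $\omega$-interval of length $c\delta$ in this neighborhood, \eqref{eq:res} shows that $\|(1-zP)^{-1}g\|$ changes by at most a constant factor, for every fixed vector $g$. The squared norm of a vector-valued trigonometric polynomial of bounded degree is at most $C_\delta$ times its average over such an interval. Therefore the measure $\tau=\tr S$ satisfies $\tau\le C_\delta\,\tau*\ell_j$ near $k^0$, where $\ell_j$ is the uniform distribution on a short segment in direction $v_j$.

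Iterating gives $\tau\le C_\delta\,\tau*\ell_1*\dots*\ell_d$ on a smaller neighborhood. The right side has a bounded density, since $\tau$ has total mass $\sum_a\Var\phi^a$. Thus $S$ is absolutely continuous off $\cZ$, with a density bounded in terms of $\delta(k)$. We may therefore take $\lambda(d\kp)\,d\omega=dk$ in \eqref{eq:factor}.

If $\omega\in[\pi/3,2\pi/3]$ then $\delta(k)\ge\pi/6$, so $\|W(\omega)\|\le2\|H(\omega)\|\le C$. Because $W$ has bounded degree, $\|W_l\|\le C$ for every $l$ and almost every $\kp$.

\emph{Continuation along one line.} Let $\omega$ be real and $\omega'$ complex, with $|\omega'-\omega|\le\epsilon\dist(\omega,\varpi\Z)$ for a small constant $\epsilon$. Put $z'=e^{-i\omega'}$. Then
\[
H(\omega')-H(\omega)=(1-z'P)^{-1}\big[(z'-z)PH(\omega)+W(\omega')-W(\omega)\big].
\]
By \eqref{eq:res} and the bound on the $W_l$, every $\xi\in\mathbb C^m$ satisfies
\[
\|(H(\omega')-H(\omega))\xi\|\le C\epsilon\big(\|H(\omega)\xi\|+\|\xi\|\big)\le C\epsilon\|H(\omega)\xi\| .
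\]
The last step uses $S\succeq\kappa$. The function $S(k')=H(\overline{\omega'})^*H(\omega')$ is a holomorphic extension of $S$ along the line, and for small $\epsilon$ it satisfies
\begin{equation}\label{eq:line}
\|S(k)^{-1/2}S(k')S(k)^{-1/2}-1\|\le\tfrac12 .
\end{equation}
So $\hK$ extends along almost every such line, with norm at most $2/\kappa$.

\emph{Joint continuation.} We use Bernstein's classical argument for separately analytic functions. Let $f$ be measurable on $[-1,1]^d$. Suppose that along almost every coordinate line it extends holomorphically to the disc of radius $2$, with norm at most $L$. Shifting the $j$th contour in the Fourier integral of $f(\cos t_1,\dots,\cos t_d)$ bounds the Chebyshev coefficient of index $n$ by $2^dLe^{-n_j}$. This holds for every $j$, so the coefficient is at most $2^dLe^{-\|n\|_1/d}$. The Chebyshev series thus converges on a fixed complex neighborhood of the cube. Its sum is bounded by $CL$ and equals $f$ almost everywhere on the cube.

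Apply this to $\hK$ on the parallelepiped $k^0+c\delta\sum_j[-1,1]v_j$. We find that $\hK$ has an analytic version. Its inverse $S$ is locally bounded, hence continuous. By \eqref{eq:line} and continuity, $2^{-d}S(k^0)\preceq S(k)\preceq2^dS(k^0)$ on the parallelepiped. Applying the same argument to $S(k^0)^{1/2}\hK S(k^0)^{1/2}$ now gives \eqref{eq:hol}, and Cauchy's estimate gives \eqref{eq:der}.

Finally, \eqref{eq:der} implies $|\nabla\log\xi^*\hK\xi|\le C/\delta$ for $\xi\ne0$. Since $d\ge2$ and $\cZ$ is finite on the torus, $k$ and $k'$ can be joined there by a path along which the integral of $1/\delta$ is at most $C\log(2+|k-k'|/\min(\delta(k),\delta(k')))$. Integrating along this path proves \eqref{eq:doub}.
\end{proof}

\subsection{Locality of Maximum Likelihood}

Define $K(x)=\int\hK(k)e^{-ik\cdot x}dk$. We use the following consequence of integration by parts. Suppose $f$ is smooth, is supported where $\delta\le2\rho$, and satisfies $\|\partial_i^nf\|\le L\rho^{-n}$ for all $i$ and $0\le n\le M$. Then
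\begin{equation}\label{eq:ibp}
\Big\|\int f(k)e^{-ik\cdot x}dk\Big\|\le C_ML\rho^d(1+\rho|x|)^{-M}.
\end{equation}
Let $\rho_l=2^{-l}\rho_0$, where $\rho_0$ is a small constant power of two. Fix a smooth cutoff $\vartheta$ equal to $1$ on $|k|\le1$ and to $0$ on $|k|\ge2$, and put $\vartheta_l(k)=\sum_{k_0\in\cZ}\vartheta((k-k_0)/\rho_l)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write
\begin{equation}\label{eq:dyadic}
\hK=(1-\vartheta_0)\hK+\sum_{l\ge0}(\vartheta_l-\vartheta_{l+1})\hK .
\end{equation}
The first term has bounded derivatives of every order. By \eqref{eq:der} and \eqref{eq:ibp}, the others contribute at most $C\sum_l\rho_l^d(1+\rho_l|x|)^{-d-1}\le C(1+|x|)^{-d}$ to $\|K(x)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may take $q=(0,a)$. Let $u(k)$ be column $a$ of $\hK(k)$ off $\cZ$, and let $u=0$ on $\cZ$. In $L^2(S)$ we have $\|u\|^2=K_{qq}$ and $\langle\hat h,u\rangle=\overline{h_q}$ for every finitely supported $h$. So the projection of $u$ onto $\{\hat h:h\text{ supported in }\Lambda\}$ has coefficient vector $I_\Lambda^{-1}\one_q$, and
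\begin{equation}\label{eq:proj}
K_{qq}-(I_\Lambda^{-1})_{qq}=\min_{h\text{ supported in }\Lambda}\|\hat h-u\|^2_{L^2(S)}\ge\kappa\|I_\Lambda^{-1}\one_q-K\one_q\|_2^2 .
\end{equation}
It remains to find a trigonometric polynomial of degree at most $r$ in each variable whose squared error is $O(r^{-d})$. For bounded $r$ we can take $h=0$.

Fix an integer $M\ge\max(M_0,d)$, and let $n=1/\rho_l$ be as large as possible subject to $(2M^2+1)n\le r$. Let $\Theta$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform is supported in $[-1,1]^d$ and equals $1$ near the origin. Put
\[
u_1=(1-\vartheta_l)u,\qquad u_2=u_1*n^d\Theta(n\,\cdot).
\]
Then $u_2$ has degree at most $n$. Write $\|\xi\|_k=\|S(k)^{1/2}\xi\|$. The function $u_1$ vanishes where $\delta\le1/n$, so \eqref{eq:der} and \eqref{eq:doub} give
\begin{align}
\|\partial^\gamma u_1(k)\|_k&\le C_\gamma\,\delta(k)^{-\|\gamma\|_1},\notag\\
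\|u_1(k')\|_k&\le C\max\{1,(n\delta(k))^{-M}\}\,(1+n|k-k'|)^M.\label{eq:far}
\end{align}

Suppose $\delta(k)\ge1/n$. Convolution with $\Theta$ reproduces polynomials, so we may subtract from $u_1$ its Taylor polynomial of degree $M-1$ at $k$. For $|k'-k|\le c\delta(k)$ the norms $\|\cdot\|_k$ and $\|\cdot\|_{k'}$ are comparable, and the remainder is at most $C(|k'-k|/\delta(k))^M$. Elsewhere it is at most $C(1+n|k-k'|)^M$, by \eqref{eq:far}. The rapid decay of $\Theta$ gives
\[
\|u_2(k)-u_1(k)\|_k\le C(n\delta(k))^{-M}.
\]
If $0<\delta(k)<1/n$, then \eqref{eq:far} gives $\|u_2(k)\|_k\le C(n\delta(k))^{-M}$.

To remove this growth near $\cZ$, put
\[
f(k)=\prod_{i=1}^d\Big(\frac{\sin(n\pi k_i/\varpi)}{n\sin(\pi k_i/\varpi)}\Big)^2,\qquad g=(1-f^M)^M .
\]
The polynomial $g$ has degree at most $2M^2n$ and satisfies $0\le g\le1$, $g\le C(n\delta)^M$ and $1-g\le C(n\delta)^{-M}$. Hence $\hat h=gu_2$ has degree at most $r$ and vanishes on $\cZ$, where $S$ may have atoms. Off $\cZ$,
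\[
\|\hat h(k)-u(k)\|_k\le C(1+n\delta(k))^{-M}.
\]
The square of this bound integrates to at most $Cn^{-d}\le Cr^{-d}$.
\end{proof}

\subsection{Summability}

Each term of \eqref{eq:dyadic} contributes $O(1)$ to $\sum_x\|K(x)\|$, which is not enough. We show that it is the oscillation of $\hK$ at each scale that matters, and that these oscillations telescope.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Now $\cZ$ is the single point $0$ of the torus, so it suffices to treat $\vartheta_0\hK$. Let $o_a$ be the midpoint of the site or edge that carries $\phi^a$. Near $0$ we replace $S_{ab}$ by $e^{ik\cdot o_a}S_{ab}e^{-ik\cdot o_b}$, and likewise for $\hK$. These factors are entire and $\vartheta_0$ has small support. So the change affects neither the bound $\|\hK\|\le C$ of Proposition~\ref{prop:an} nor the summability of the Fourier coefficients.

\emph{Structure along an axis.} Take $v=e_i$ in Lemma~\ref{lem:mirror}. For a feature $F$ supported in the plane $x_i=0$ we have $f_\pm=(1\pm P)[F]/2$. It follows that $Q(F)=0$ and $w(\omega)F=e^{-i\omega/2}(1-P^2)^{1/2}[F]$. For a symmetric feature of the edge $\{0,e_i\}$ we have $g_-=0$, and the midpoint factor supplies the same phase $e^{-i\omega/2}$. Thus, for almost every $\kp$ and with $t=1-\cos\omega$,
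\begin{equation}\label{eq:axis}
S=D\,T(t)\,D+Q,\qquad T(t)=V^*\big((1-P)^2+2tP\big)^{-1}V .
\end{equation}
Here $D$ is diagonal, with entry $\cos(\omega/2)$ for the features of $\{0,e_i\}$ and $1$ for the others. The operator $V$ and the matrix $Q\succeq0$ do not depend on $\omega$, and $Q$ is supported on the features of $\{0,e_i\}$. Evaluating at $\omega=\pi/2$ gives $\|Q\|\le C$. Note that $S$ is even in $\omega$.

Put $\Phi(t)=(T(t)+Q)^{-1}$. For small $\omega$, \eqref{eq:axis} gives
\begin{equation}\label{eq:phi}
\Phi(t)=\big(1-\tan^2(\omega/2)\,D\hK D\,Q\big)^{-1}D\hK D=\hK+O(|\omega|^2).
\end{equation}
Because $0\preceq P\preceq1$, the function $\Phi$ is holomorphic off $(-\infty,0]$, is positive definite for $t>0$, and has nonnegative imaginary part in the upper half-plane. The representation of complete Bernstein functions \citep[Theorem 6.2]{SSV12}, applied to $\xi^*\Phi\xi$ and polarized, gives
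\[
\Phi(t)=\Phi_0+\Phi_1t+\int_{(0,\infty)}\frac{t}{t+s}\,\nu(ds)
\]
with $\Phi_0$, $\Phi_1$ and $\nu$ positive semidefinite. Therefore
\begin{equation}\label{eq:inc}
\Phi(t')-\Phi(t)=(t'-t)\Big[\Phi_1+\int\frac{s\,\nu(ds)}{(t+s)(t'+s)}\Big].
\end{equation}

Let $\rho\le\rho_0$ and $|\kp|\le2\rho$. By Proposition~\ref{prop:an}, $\hK$ is a bounded, even, holomorphic function of $\omega$ on $|\omega|<c|\kp|$. By \eqref{eq:phi}, $\Phi$ extends holomorphically to $|t|<c|\kp|^2$. Stieltjes inversion then shows that $\nu$ has no mass in $(0,c|\kp|^2)$.

\emph{Two inequalities.} Put $\Sigma_\rho=\{k:\rho\le|k|\le2\rho\}$ and $f=\tr\hK$. From \eqref{eq:phi} and \eqref{eq:inc}, for points of $\Sigma_\rho$,
\begin{equation}\label{eq:mono}
\hK(\kp+\omega e_i)\preceq\hK(\kp+\omega'e_i)+C\rho^2\qquad\text{if }|\omega|\le|\omega'|.
\end{equation}
At a point of $\Sigma_\rho$ either $|\omega|\ge\rho$ or $|\kp|\ge\rho$. In both cases $|t+s|\asymp\rho^2+s$ on the support of $\nu$, and this persists when $\omega$ is moved by a complex number of modulus at most $c\rho$. Let $k,k'$ be two points of this kind on the same complex line. We compare \eqref{eq:inc} at these points with its trace at $\omega=\rho$, $\omega'=2\rho$, and obtain
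\begin{equation}\label{eq:harnack}
\|\hK(k')-\hK(k)\|\le C\big[f(\kp+2\rho e_i)-f(\kp+\rho e_i)\big]+C\rho^2 .
\end{equation}
By continuity, \eqref{eq:mono} and \eqref{eq:harnack} hold for every $\kp$ with $|\kp|\le2\rho$.

\emph{Telescoping.} Define
\[
\epsilon(\rho)=\rho^2+\sum_{n\in\{0,1\}^d\setminus\{0\}}|f(2\rho n)-f(\rho n)| .
\]
By \eqref{eq:mono}, each difference $f(2\rho n)-f(\rho n)$ is at least $-C\rho^2$. Since $0\le f\le m/\kappa$, telescoping gives $\sum_l\epsilon(\rho_l)\le C$.

Let $n\in\{0,1\}^d\setminus\{0\}$ have $n_i=0$, and put $n'=n+e_i$. Apply \eqref{eq:harnack} with $\kp=\rho n$, and use \eqref{eq:mono} to bound $f(\rho n+2\rho e_i)$ by $f(2\rho n')+C\rho^2$. This gives $\|\hK(\rho n')-\hK(\rho n)\|\le C\epsilon(\rho)$. With $\ve=e_1+\dots+e_d$, it follows that $\|\hK(\rho\ve)-\hK(\rho e_i)\|\le C\epsilon(\rho)$ for every $i$. The matrix $\hK(2\rho\ve)-\hK(\rho\ve)+C\rho^2$ is positive semidefinite with trace at most $C\epsilon(\rho)$, so its norm obeys the same bound.

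Every $k\in\Sigma_\rho$ has $|k_i|\ge\rho$ for some $i$, and then \eqref{eq:mono} gives
\[
\hK(\rho e_i)-C\rho^2\preceq\hK(k)\preceq\hK(2\rho\ve)+C\rho^2 .
\]
Hence $\|\hK-\hK(\rho\ve)\|\le C\epsilon(\rho)$ on $\Sigma_\rho$. Inserting this in \eqref{eq:harnack} and using Cauchy's estimate, we get $\|\partial_i^n\hK\|\le C_n\rho^{-n}\epsilon(\rho)$ on $\Sigma_\rho$ for every integer $n\ge1$.

Put $Y_l=\hK(\rho_l\ve)$. For $k\ne0$,
\[
\vartheta_0\hK=\sum_{l\ge0}(\vartheta_l-\vartheta_{l+1})(\hK-Y_l)+Y_0\vartheta_0+\sum_{l\ge1}(Y_l-Y_{l-1})\vartheta_l .
\]
By \eqref{eq:ibp} with $M=d+1$, the Fourier coefficients of the $l$th term of either sum have $\ell^1$ norm at most $C(\epsilon(\rho_l)+\epsilon(\rho_{l+1}))$. These bounds sum to a constant.
\end{proof}

\subsection{Proofs for the Examples}\label{sec:exproofs}

\begin{proof}[Proof of Theorem~\ref{thm:oz}]
Here \eqref{eq:axis} reads $S=T(t)$, where $T(t)$ is nonincreasing and $tT(t)$ is nondecreasing. By continuity both monotonicity statements hold at $\kp=0$. By \eqref{eq:doub}, $S(k)\asymp S(|k|e_1)$ for $0<|k|\le\pi$. So, with $s_r=S(e_1/r)$,
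\begin{equation}\label{eq:scalar}
\frac{c\,s_r}{\max(1,r|k|)^2}\le S(k)\le\frac{C\,s_r}{\min(1,r|k|)^2}.
\end{equation}
Take $r=|x|$. Using \eqref{eq:der}, \eqref{eq:ibp} and the lower bound in \eqref{eq:dyadic} gives
\begin{equation}\label{eq:ks}
|K(x)|\le\frac C{s_r}\sum_l\rho_l^d\max(1,r\rho_l)^2(1+r\rho_l)^{-d-3}\le\frac{C}{r^ds_r}.
\end{equation}

Now let $h$ be supported in $B_{2r}$ with $|h|\le1$. Then $|\hat h|\le Cr^d$, and $|\hat h(k)|\le Cr^{d+1}|k|$ if $\sum_xh(x)=0$. The plus state is mixing, so $S$ has no atom at $0$. Splitting the integral at $|k|=1/r$, the upper bound in \eqref{eq:scalar} gives
\[
\Var\phi(h)\le Cr^ds_r\qquad\text{if }d\ge3\text{ or }\textstyle\sum_xh(x)=0 .
\]
For $d\ge3$ let $h$ be the indicator of $B_{2r}$. Since $G\ge0$ by the FKG inequality, $\Var\phi(h)\ge r^d\chi_r$. Thus $s_r\ge c\chi_r$, and \eqref{eq:ks} proves (a).

At the critical point the magnetization vanishes \citep{ADS15}, and $\sum_{|x|=n}G(x)\ge c$ for every $n$ \citep{Simon80}. Hence $\chi_r\ge cr$, which proves (b) for $d\ge3$. For $d=2$ it is known that $G(x)\asymp|x|^{-1/4}$ \citep{MW73}. Let $h$ be the difference of the indicators of two squares of side $\epsilon r$ at distance $r$. For a small constant $\epsilon$ and large $r$ we get $\Var\phi(h)\ge cr^{15/4}$. So $s_r\ge cr^{7/4}$, and \eqref{eq:ks} completes (b).

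For (c), the function $\hK$ is continuous, and $\hK(0)=0$ because $s_r\to\infty$. Hence $\hK(k)=\sum_xK(x)(\cos(k\cdot x)-1)=O(|k|^\alpha)$. The sum of the spins in $B_r$ then has variance at least of order $r^{d+\alpha}$. That variance is at most $Cr^d\chi_{2r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) At sufficiently low temperature the free state is the equal mixture of the plus and minus states. These have magnetization $\pm m_*\ne0$ and exponentially decaying covariances \citep{FV17}. So $S$ is a bounded continuous density plus an atom $m_*^2$ at $0$ in the site coordinate, which we number $1$. In particular $\sum_xK(x)_{11}=\hK(0)_{11}>0$. For $h$ supported in $B_r$,
\[
\|\hat h-u\|^2_{L^2(S)}\ge m_*^2\Big|\sum_xh_1(x)\Big|^2+\frac{\kappa}{|B_r|}\Big|\sum_{x\in B_r}\big(h_1(x)-K(x)_{11}\big)\Big|^2 .
\]
The difference of the two sums tends to $\hK(0)_{11}$, so the right side is at least of order $r^{-d}$. Now use \eqref{eq:proj}.

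(b) At this critical point the covariance of two distant parallel edge features is of order $|x|^{-2}$ \citep{Hecht67}. So the sum over $B_r$ of the horizontal, or of the vertical, edge features has variance of order $r^2\log r$. By spin-flip symmetry the edge features form a diagonal block of $S$, and this block has no atom.

Suppose $\|K(x)\|=O(|x|^{-2-\epsilon})$ with $0<\epsilon<1$. Then the edge block of $\hK$ is H\"older continuous with exponent $\epsilon$. If it is invertible at $0$, the edge block of $S$ is bounded and both variances are $O(r^2)$. If it is singular at $0$, the edge block of $S$ has trace at least of order $|k|^{-\epsilon}$, and the two variances add up to at least order $r^{2+\epsilon}$. Both cases are impossible.

(c) Take the grid $[-L,L]\times[0,L]$ with free boundary. Put coupling $\beta$ on the edges within $\{x_1\le-1\}$, on the edges within $\{x_1\ge1\}$, and on the two edges joining $(0,0)$ and $(0,L)$ to their left neighbors. All other couplings are zero. The spins of each of the two large components can be flipped without changing the distribution.

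Exactly two features change sign under each of the two flips. They belong to the edges joining $(0,0)$ and $(0,L)$ to their right neighbors. These two features are therefore uncorrelated with all the others. They have variance $1$, and their covariance $\gamma$ is a product of two spin correlations, one in each component. By the Peierls argument $\gamma\ge1/2$ for a large constant $\beta$, uniformly in $L$. The corresponding entry of the inverse Fisher matrix is $-\gamma/(1-\gamma^2)$.
\end{proof}

\subsection{Relationship to LAP}\label{sec:lap}

Finally we check that $K$ also governs LAP, and ML on a finite grid with all parameters unknown. Let $I^B$ be the Fisher matrix under $p_B$ of all features supported in $B$.

For a finite set $\Omega$ of sites, let $\Lambda(\Omega)$ be the set of features that meet it. The dense auxiliary MRF of LAP consists of these features and an unrestricted potential on the outer boundary of $\Omega$. Fitting it is the same as maximizing the conditional likelihood given that boundary \citep{MW15}. Its asymptotic covariance is therefore $J_\Omega^{-1}$, where
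\[
J_\Omega=\E\Cov(\phi_{\Lambda(\Omega)}\mid\sigma_{\Omega^c}).
\]

\begin{proposition}
Suppose that the homogeneous field $\mu$ has trivial tail, as a unique Gibbs measure and the Ising plus state do. Then $(J_\Omega^{-1})_{qq}$ decreases to $K_{qq}$ as $\Omega\uparrow\Z^d$. Moreover $(I^B)^{-1}\one_q\to K\one_q$ in $\ell^2$ as $B\uparrow\Z^d$, and
\[
\lim_{B\uparrow\Z^d}\Big[\big((I^B)^{-1}\big)_{qq}-\big((I^B_{A_q^r})^{-1}\big)_{qq}\Big]\le Cr^{-d}.
\]
\end{proposition}
\begin{proof}
For a positive definite matrix $J$ we have $1/(J^{-1})_{qq}=\min\{h^\top Jh:h_q=1\}$, and conditioning reduces expected variance. So $(J_\Omega^{-1})_{qq}$ decreases in $\Omega$ and dominates every $(I_\Lambda^{-1})_{qq}$. Its limit $K'_q\ge K_{qq}$ is unchanged by translating $q$. For $\Omega=B_n$, Lemma~\ref{lem:kappa} gives
\[
\sum_{j\in\Lambda(\Omega)}(K'_j-K_{jj})\le\tr\big(J_\Omega^{-1}-I_{\Lambda(\Omega)}^{-1}\big)\le\kappa^{-2}\sum_{j\in\Lambda(\Omega)}\Var\E[\phi_j\mid\sigma_{\Omega^c}].
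\]
By tail triviality and backward martingale convergence the right side is $o(n^d)$. Hence $K'_q=K_{qq}$.

The same variational formula places $((I^B)^{-1})_{qq}$ between $(I_\Lambda^{-1})_{qq}$ and $(J_\Omega^{-1})_{qq}$, both computed under $p_B$. For fixed $\Lambda$ and $\Omega$ these converge to their values under $\mu$. So $((I^B)^{-1})_{qq}\to K_{qq}$, and Theorem~\ref{thm:main}(a) gives the displayed limit. As in \eqref{eq:proj}, the bracket is at least $\kappa\|(I^B)^{-1}\one_q-(I^B_{A_q^r})^{-1}\one_q\|_2^2$. Letting $B\uparrow\Z^d$ and then $r\to\infty$ proves convergence in $\ell^2$.
\end{proof}

\section{Conclusion}

We have shown that long-range correlations in a homogeneous lattice field do not give maximum likelihood a long range. To first order in the sampling error, each estimate is determined by nearby sufficient statistics, up to a variance of order $r^{-d}$ at every temperature. For Ising and Potts ferromagnets the total influence of all statistics on one parameter stays bounded through the phase transition.

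Two questions remain. Proposition~\ref{prop:sharp}(c) rules out a version for arbitrary inhomogeneous fields, but not for independent random couplings, which are the setting of the original LAP experiments. Also, our estimates describe the linear response of the estimator. Controlling the bias of the pairwise variant of LAP at a critical point would require a nonlinear version of them.

\end{document}
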